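# Efficient Chaining and the Price of Continuity in Online Nonparametric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaining attains the minimax regret against Lipschitz policies from $[0,1]^d$ to $[0,1]^p$ under nonconvex Lipschitz losses, but its efficient version acts through discontinuous policies. We determine the regret achievable in a given running time when the learner's own policy must be $L$-Lipschitz. If $d=1$ or $p=1$, we obtain the minimax rate in polynomial time with $L=1$ (up to a log factor for $d=2$). If $d,p\ge2$, time $\mathrm{poly}(T)\,2^{O(k^{d-1})}$ leaves an additional regret of order $T/(k+(L-1)k^2)$. We give an algorithm with this guarantee and a matching lower bound under Gap-ETH.

**Keywords:** online learning, nonparametric, chaining, proper learning, computational lower bounds.

## 1. Introduction

In contextual online learning, a learner repeatedly sees a context, picks an action, and pays a loss chosen by an adversary. Its regret compares its total loss with that of the best policy in a reference class. A standard nonparametric choice is the class of Lipschitz policies, which treat similar contexts similarly.

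For Lipschitz, possibly nonconvex, losses and contexts of dimension $d\ge2$, the minimax regret with full information is $T^{1-1/d}$ up to log factors (Hazan and Megiddo, 2007; Rakhlin et al., 2015). Cesa-Bianchi, Gaillard, Gentile and Gerchinovitz (2017) made this rate constructive in two ways. Their first algorithm samples from a hierarchical covering of the class. Apart from a final rounding of the action, it therefore follows a Lipschitz policy in every round, but it takes exponential time. Their second construction takes polynomial time because it treats disjoint dyadic cubes independently. The policies it follows jump across the faces of those cubes.

These jumps can matter. A seller who must quote similar prices to similar customers has a good reason to compete with Lipschitz policies, and for the same reason cannot deploy a discontinuous one. We therefore ask whether the jumps are needed for efficiency. More precisely: *how does the best achievable regret depend on the running time and on the Lipschitz constant $L$ of the learner's own policy?*

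**Our contributions.** Let
$$
R_d(T)=\begin{cases}\sqrt T& d=1,\\ \sqrt T(\ln T)^{3/2}& d=2,\\ T^{1-1/d}& d\ge3,\end{cases}
\qquad\qquad \Psi(L,k)=\frac1{k+(L-1)k^2}.
$$
When actions or contexts are scalar, the jumps are unnecessary: we obtain regret $O(R_d(T))$ in polynomial time using only $1$-Lipschitz policies.

In every other case there is a trade-off. We give a learner with $L$-Lipschitz policies, running time $\mathrm{poly}(T)\,2^{O(k^{d-1})}$, and regret
$$
O\big(R_d(T)+T\,\Psi(L,k)\big).
$$
Under the Gap Exponential Time Hypothesis (Gap-ETH), we prove that the second term is optimal up to a constant factor, jointly in $L$ and in the running time. Table 1 lists the resulting rates for polynomial time. For $d\ge3$, reaching the minimax rate in polynomial time requires slopes of order $T^{1/d}/(\ln T)^{2/(d-1)}$, although the comparator has slope one.

| Dimensions | Learner's Lipschitz constant | Regret in polynomial time | Proved in |
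|---|---|---|---|
| $p=1$ or $d=1$ | $L=1$ | $R_d(T)$ | Theorems 2, 3 |
| $d,p\ge2$ | $L=1$ | $T/(\ln T)^{1/(d-1)}$ | Theorems 3, 6 |
| $d,p\ge2$ | $2\le L\le T$ | $R_d(T)+T/\big(L(\ln T)^{2/(d-1)}\big)$ | Theorems 3, 6 |

*Table 1: Full information rates against $1$-Lipschitz policies. They are tight up to constants, apart from the log factor in $R_2$. The last two rows assume Gap-ETH for the lower bound.*

Both algorithms follow a leader that is perturbed at every dyadic scale, which reduces chaining to one offline problem per round. For scalar actions this problem is a minimum cut. For vector actions we solve a relaxation by dynamic programming and then repair the small jumps it leaves. The lower bound encodes vertex cover along wires that an $L$-Lipschitz policy gains nothing by breaking.

**Setting and main definitions.** The dimensions $d,p$ are fixed, and asymptotic notation hides dependence on them. Throughout, $\|\cdot\|$ is the sup norm, and $T$ is assumed large. Let $\mathcal F_L$ be the set of $L$-Lipschitz maps $[0,1]^d\to[0,1]^p$.

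An oblivious adversary fixes contexts $x_t\in[0,1]^d$ and $1$-Lipschitz losses $\ell_t:[0,1]^p\to[0,1]$. In round $t$ the learner sees $x_t$ and plays $\hat y_t$. With full information, which is our default, it may then evaluate $\ell_t$ anywhere. With bandit feedback it sees only $\ell_t(\hat y_t)$. The regret is
$$
\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\ell_t(\hat y_t)-\inf_{f\in\mathcal F_1}\sum_{t=1}^T\ell_t(f(x_t)).
$$
A learner is **$L$-Lipschitz** if, for every round, every history and every value of its random bits, the map $x_t\mapsto\hat y_t$ is $L$-Lipschitz. It is **proper** if $L=1$. The learner need not output a description of this map.

Learners are randomized Turing machines that know $T$, and running times refer to the whole game. Contexts and $L$ are rational with $\mathrm{poly}(T)$ bits. Loss values at rational queries are rational, of length polynomial in $T$ and in the length of the query.

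**Organization of the paper.** Section 2 discusses earlier work. Sections 3 and 4 give the algorithms for scalar and vector actions, and Section 5 gives the lower bound. The proofs are in the appendices.

## 2. Related Work

The closest work is that of Cesa-Bianchi et al. (2017), which builds on the regression algorithm of Gaillard and Gerchinovitz (2015). Efficient chaining was later developed for first-price auctions by Han et al. (2020) and for two-point feedback by Eldowa and Gaillard (2026). These algorithms owe their speed to a product structure on the experts, and they do not constrain the slope of the deployed policy. Daskalakis and Golowich (2022) study rates for proper nonparametric learning in the realizable case, and Doron-Arad et al. (2026) prove hardness of proper online learning for ReLU networks. Lipschitz constraints as a fairness requirement go back to Dwork et al. (2012), who constrain the law of the decision. We constrain the decision itself.

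Following the perturbed leader (Kalai and Vempala, 2005) was extended to nonconvex losses by Agarwal et al. (2019) and Suggala and Netrapalli (2020). Their bounds grow polynomially with the number of parameters, so they do not give $R_d(T)$ on a discretized policy class. Our Lemma 8 is a weighted version of the monotonicity argument of Suggala and Netrapalli, which we apply to the increments along a single chain.

Offline, minimizing arbitrary costs over scalar Lipschitz functions on a grid is known to reduce to minimum cut (Picard, 1976; Wu and Chen, 2002; Ishikawa, 2003). Elastic image matching, a close relative of the case $d=p=2$, is NP-complete (Keysers and Unger, 2003). We need a finer statement: the exact order of the attainable additive error when the solution may be steeper than the comparator.

Our relaxation borrows the shifted dissections and portals of Arora (1998); see also Talwar (2004). The role of the exponent $d-1$ is familiar from geometric optimization (Marx and Sidiropoulos, 2014; de Berg et al., 2020), in particular from the Gap-ETH-tight scheme for Euclidean TSP of Kisfaludi-Bak et al. (2021). Like those papers, we route a sparse hard instance through a cube. To our knowledge, the dependence on $L$ has no counterpart there.

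## 3. Warmup: Scalar Actions

We state the algorithm for general $p$, because Section 4 reuses it. Fix $M\ge1$ and let
$$
N=2^M,\qquad n=N/2,\qquad G=\{0,\dots,N-1\}^d,\qquad \mathcal K=\{0,1/n,\dots,1\}^p.
$$
A *table* is a map $h:G\to\{0,\dots,n\}^p$. Let $\mathcal H_{\rm Lip}$ be the set of $1$-Lipschitz tables.

For $j=0,\dots,M$, partition $G$ into dyadic *cells of height $j$*, of the form $Q=o_Q+\{0,\dots,2^j-1\}^d$ with $o_Q\in2^j\mathbb Z^d$. Let $Q^+$ be the parent of $Q$. For $i=1,\dots,p$, define the increments
$$
a_{Q,i}(h)=h_i(o_Q)-h_i(o_{Q^+})\quad(Q\ne G),\qquad a_{G,i}(h)=h_i(0).
$$
Thus $h_i(z)=\sum_{Q\ni z}a_{Q,i}(h)$. A class $\mathcal H\supseteq\mathcal H_{\rm Lip}$ of tables is *admissible* if $|a_{Q,i}(h)|\le15\cdot2^j$ for all $h\in\mathcal H$, all $i$, and all cells $Q$ of height $j$. The class $\mathcal H_{\rm Lip}$ is itself admissible.

Given a shift $s\in[0,n)^d$, a context $x$ is assigned to the site $z(x)=\lfloor nx+s\rfloor\in G$. A table is turned into a policy by taking its lower envelope (McShane, 1934):
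$$
\mathrm{Env}(h)_i(x)=\frac1n\min_{z'\in G}\Big\{h_i(z')+L\,\mathrm{dist}\big(nx+s,\ z'+[0,1]^d\big)\Big\}.\tag{1}
$$
Each coordinate is $L$-Lipschitz in $x$ and lies between $0$ and $h_i(z(x))/n$. Hence $\mathrm{Env}(h)\in\mathcal F_L$.

Finally, set
$$
c_j=\begin{cases}4p(M-j+1)^2&d=1,\\2p(M+1)&d=2,\\4p(j+1)^2&d\ge3,\end{cases}
$$
so that $p\sum_j1/c_j\le1/2$. Let $\sigma_j$ be the least power of two that is at least $\sqrt{Tc_j2^{-(M-j)d}}$.

> **Algorithm 1: PerturbedChain**
>
> **Input:** depth $M$ with $N^d\le T$, admissible class $\mathcal H$, constant $L\ge1$.
>
> **Initialization:** draw $s$ uniformly from $\{0,1/N,\dots,n-1/N\}^d$. For each $j$, each cell $Q$ of height $j$ and each $i$, draw $\xi_{Q,i}$ uniformly from $\{1,\dots,\sigma_j\}$. All draws are independent.
>
> **For** $t=1,\dots,T$:
> 1. Using a deterministic solver, compute
> $$h_t\in\arg\min_{h\in\mathcal H}\Big\{n\sum_{r<t}\ell_r\big(h(z_r)/n\big)-\sum_{Q,i}\xi_{Q,i}\,a_{Q,i}(h)\Big\}.$$
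> 2. Receive $x_t$ and play $\hat y_t=\mathrm{Env}(h_t)(x_t)$.
> 3. Set $z_t=z(x_t)$ and evaluate $\ell_t$ on $\mathcal K$.

The next bound plays the role of Dudley's entropy sum.

**Proposition 1.** *For every fixed $s$, every sequence of contexts, every sequence of losses that are $1$-Lipschitz on $\mathcal K$, and every $h\in\mathcal H$,*
$$
\mathbb E\sum_{t=1}^T\Big(\ell_t\big(h_t(z_t)/n\big)-\ell_t\big(h(z_t)/n\big)\Big)\le360\,p\sqrt T\sum_{j=0}^M\sqrt{c_j}\;2^{(M-j)(d/2-1)}.
$$

The perturbation is linear in $h$, so the objective in step 1 is *separable*: it has the form $\sum_z\psi_z(h(z))$. For $p=1$, one minimum cut minimizes such an objective over $\mathcal H_{\rm Lip}$. This gives our first result, proved together with Proposition 1 in Appendix B.

**Theorem 2.** *Let $p=1$. With $\mathcal H=\mathcal H_{\rm Lip}$, $L=1$ and $M=\lfloor(\log_2T)/d\rfloor$, PerturbedChain is proper, runs in polynomial time, and has regret $O(R_d(T))$.*

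## 4. Vector Actions

### 4.1 Chaining through portals

For $p\ge2$ we enlarge $\mathcal H_{\rm Lip}$ so that neighboring cells need to agree only approximately, and only at a few points.

Fix a power of two $k\ge1$ and let $w_j=\max\{1,2^j/k\}$. In a cell $Q$ of height $j$, a point $z$ is a *boundary point* if some coordinate of $z-o_Q$ is $0$ or $2^j-1$. A boundary point is a *portal* if every coordinate of $z-o_Q$ is a multiple of $w_j$ or equals $2^j-1$. Let $P(Q)$ be the set of portals of $Q$, and let $P^*(Q)$ be the union of the portal sets of its children.

The class $\mathcal H_k$ consists of the tables such that, for every $j<M$ and every cell $Q$ of height $j+1$,
$$
\big\|\lfloor h(u)/w_j\rfloor-\lfloor h(v)/w_j\rfloor\big\|\le\big\lceil\|u-v\|/w_j\big\rceil\qquad\text{for all }u,v\in P^*(Q).\tag{2}
$$
Floors are taken coordinatewise.

**Theorem 3.** *Let $d,p\ge1$ and $L\ge1$, and let $k\le T$ be a power of two. With $\mathcal H=\mathcal H_k$ and $M=\lfloor(\log_2T)/d\rfloor$, PerturbedChain is $L$-Lipschitz, runs in time $T^{O(1)}2^{O(k^{d-1})}$, and satisfies*
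$$
\mathrm{Reg}_T=O\left(R_d(T)+\frac{T}{k+(L-1)k^2}\right).
$$
*For $d=1$, the choice $k=N$, $L=1$ gives a proper polynomial-time learner with regret $O(\sqrt T)$.*

The proof is in Appendix C. The second term arises as follows. In the original units, a table of $\mathcal H_k$ can jump by about $r/k$ across the boundary of a cell of side $r$. Removing the jump changes actions by at most that amount, which gives $1/k$. With spare slope $L-1$, the change is confined to a strip of width about $r/(k(L-1))$. Because of the random shift, a given context falls in that strip with probability $O(1/(k(L-1)))$, which gives $1/((L-1)k^2)$.

### 4.2 Partial feedback

Constant policies are Lipschitz, so they can be used for exploration. This transfers both algorithms to bandit feedback, with an exponent that we have not optimized.

**Corollary 4.** *With bandit feedback, there are learners satisfying the conclusions of Theorems 2 and 3 with $R_d(T)$ replaced by $T^{1-\kappa}$, where $\kappa=1/(d+2p+5)$. For $p=1$ this also holds for semi-Lipschitz losses, that is, losses with $\ell_t(y')\ge\ell_t(y)-(y'-y)$ whenever $y\le y'$.*

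The proof is in Appendix D. The semi-Lipschitz case includes the reserve-price problem of Cesa-Bianchi et al. (2017).

## 5. A Tight Lower Bound through an Explicit Reduction

Let $\mathrm{vc}(\Gamma)$ be the size of a smallest vertex cover of a graph $\Gamma$. The following reduction is exact, even when the policy is steeper than the comparator by a factor $L$.

**Proposition 5.** *Fix $d,p,\Delta\ge2$. Given a rational $L\ge1$ and a graph $\Gamma$ with $m$ vertices and degrees at most $\Delta$, one can compute integers $r,\Lambda$ and pairs $(x^{(a)},\ell^{(a)})$, $a=1,\dots,Z$, of contexts and $1$-Lipschitz losses with values in $[0,1/\Lambda]$, such that*
$$
\min_{f\in\mathcal F_1}\sum_{a}\ell^{(a)}\big(f(x^{(a)})\big)=\min_{f\in\mathcal F_L}\sum_{a}\ell^{(a)}\big(f(x^{(a)})\big)=\frac{\mathrm{vc}(\Gamma)+r}{\Lambda}
$$
*and*
$$
\Lambda Z\le \frac{C\,m}{\Psi(L,m^{1/(d-1)})}.
$$
*Here $C$ depends only on $d$ and $\Delta$. Each loss is given by a piecewise linear formula of constant size, and all numbers have $O(\log(mL))$ bits. The computation takes time polynomial in $m$, in $L$, and in the bit length of $L$.*

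We use Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) in its randomized form. It asserts that, for some $\delta,\epsilon>0$, no bounded-error algorithm running in time $O(2^{\delta m})$ can distinguish satisfiable 3-CNF formulas with $m$ variables and $O(m)$ clauses from those in which every assignment falsifies at least an $\epsilon$ fraction of the clauses. The gap-preserving reductions of Papadimitriou and Yannakakis (1991), first to bounded-occurrence formulas and then to bounded-degree graphs, have linear size. Gap-ETH therefore implies the following statement.

> **(VC)** There are $\Delta\ge2$ and $\delta_0,\epsilon_0>0$ such that no randomized algorithm running in time $O(2^{\delta_0m})$ estimates $\mathrm{vc}(\Gamma)$ to within $\epsilon_0m$, with probability at least $2/3$, on all graphs with $m$ vertices and degrees at most $\Delta$.

**Theorem 6.** *Let $d,p\ge2$ and assume Gap-ETH. There is $c>0$ with the following property. Let the rational $L(T)\in[1,T]$ and the integer $b(T)$ be computable in time $O(T)$, with $\log_2T\le b(T)\le T$ and $b(T+1)\le2b(T)$ for large $T$. Then every $L(T)$-Lipschitz learner running in time $2^{b(T)}$ has, for infinitely many $T$, worst-case regret at least*
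$$
\frac{c\,T}{k+(L(T)-1)k^2},\qquad\text{where }k=b(T)^{1/(d-1)}.
$$

Theorem 3 attains this term in time $2^{O(b)}$, and multiplying $b$ by a constant changes the term only by a constant factor. Every learner also has worst-case regret $\Omega(T^{1-1/d})$ (Hazan and Megiddo, 2007). So the two theorems determine the trade-off up to constants, apart from the log factor in $R_2$. We note three consequences under Gap-ETH, all for $p\ge2$.

- For $d\ge3$, polynomial time and regret $O(T^{1-1/d})$ are compatible with $L$ of order $T^{1/d}/(\ln T)^{2/(d-1)}$, and with no $L$ of smaller order.
- For $d\ge3$, a proper learner can have regret $O(T^{1-1/d})$ in time $2^{O(T^{1-1/d})}$, but not in time $2^{o(T^{1-1/d})}$.
- For $d\ge2$ and $L\le T^{\kappa/2}$, the best polynomial-time regret has the same order with bandit feedback as with full information.

A weaker assumption already gives the right power of $T$.

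**Corollary 7.** *Let $d,p\ge2$, let $L(T)$ be as in Theorem 6, and let $\eta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time $L(T)$-Lipschitz learner has regret $O(T^{1-\eta}/L(T))$.*

The proofs for this section are in Appendix E.

## Appendix A. A Stability Lemma

**Lemma 8.** *Let $F,\lambda,a_1,\dots,a_m$ be real functions on a finite set. Suppose that $a_i$ takes values in an interval of length $r_i$, and that*
$$|\lambda(h)-\lambda(h')|\le\sum_i|a_i(h)-a_i(h')|\qquad\text{for all }h,h'.$$
*For each $\xi\in\mathbb Z^m$, fix a minimizer $h^\xi$ of $F_\xi=F-\xi\cdot a$ and a minimizer $g^\xi$ of $F_\xi+\lambda$. Let $c_i$ be positive integers with $\sum_i1/c_i\le1/2$. If the $\xi_i$ are independent and uniform on $\{1,\dots,\sigma_i\}$, then*
$$
\mathbb E\big[\lambda(h^\xi)-\lambda(g^\xi)\big]\le4\sum_i\frac{r_ic_i}{\sigma_i}.
$$

*Proof.* Let $D=\lambda(h^\xi)-\lambda(g^\xi)$. The optimality of $g^\xi$ gives $F_\xi(g^\xi)\le\min F_\xi+D$.

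Let $h_i^\pm$ be the minimizer $h^{\xi\pm c_i\mathbf e_i}$, where $\mathbf e_i$ is the $i$-th unit vector. Suppose that $F_\xi(u)\le\min F_\xi+\delta$. Since $h_i^+$ minimizes $F_\xi-c_ia_i$,
$$c_i\big(a_i(u)-a_i(h_i^+)\big)\le F_\xi(u)-F_\xi(h_i^+)\le\delta.$$
The same argument for $h_i^-$ then yields
$$
a_i(h_i^-)-\delta/c_i\le a_i(u)\le a_i(h_i^+)+\delta/c_i .
$$
Apply this with $(u,\delta)=(h^\xi,0)$ and with $(u,\delta)=(g^\xi,D)$ to get
$$
|a_i(h^\xi)-a_i(g^\xi)|\le a_i(h_i^+)-a_i(h_i^-)+D/c_i .
$$
The left-hand sides sum to at least $D$. As $D\ge0$, it follows that $D\le2\sum_i\big(a_i(h_i^+)-a_i(h_i^-)\big)$.

Now fix all coordinates of $\xi$ except the $i$-th, and write $\varphi(\xi_i)=a_i(h^\xi)$. The conditional expectation of the $i$-th summand is
$$
\frac1{\sigma_i}\sum_{v=1}^{\sigma_i}\big(\varphi(v+c_i)-\varphi(v-c_i)\big)=\frac1{\sigma_i}\sum_{v=1-c_i}^{c_i}\big(\varphi(v+\sigma_i)-\varphi(v)\big)\le\frac{2c_ir_i}{\sigma_i}.\qquad\blacksquare
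$$

## Appendix B. Proofs for Section 3

**Proof of Proposition 1.** Put $\lambda_t(h)=n\,\ell_t(h(z_t)/n)$. The be-the-leader inequality, which follows by induction on $T$, gives
$$
\sum_t\big(\lambda_t(h_{t+1})-\lambda_t(h)\big)\le\xi\cdot\big(a(h_1)-a(h)\big)\le30p\sum_j2^{(M-j)d}\,2^j\sigma_j .
$$
Since $\ell_t$ is $1$-Lipschitz on $\mathcal K$,
$$|\lambda_t(h)-\lambda_t(h')|\le\sum_{Q\ni z_t}\sum_i|a_{Q,i}(h)-a_{Q,i}(h')|.$$
Exactly one cell of each height contains $z_t$. Condition on the perturbations of all other cells, and absorb them into $F$ together with the past losses. Lemma 8, with ranges of length $30\cdot2^j$, gives
$$
\mathbb E\big[\lambda_t(h_t)-\lambda_t(h_{t+1})\big]\le120p\sum_j2^jc_j/\sigma_j .
$$
Add these bounds and divide by $n=2^{M-1}$. The quantity in the proposition is at most
$$
\sum_j2^{-(M-j)}\Big(60p\,2^{(M-j)d}\sigma_j+240p\,Tc_j/\sigma_j\Big).
$$
Because $N^d\le T$, each $\sigma_j$ lies between $\sqrt{Tc_j2^{-(M-j)d}}$ and twice that value. Substituting completes the proof. ∎

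Theorems 2 and 3 both rest on the next lemma.

**Lemma 9.** *For any admissible $\mathcal H$ and $M=\lfloor(\log_2T)/d\rfloor$,*
$$
\mathrm{Reg}_T\le O(R_d(T))+\sum_t\mathbb E\big\|\hat y_t-h_t(z_t)/n\big\|.
$$

*Proof.* Extend $f\in\mathcal F_1$ to $\mathbb R^d$ by clipping its argument to the cube, and define
$$
h^f_i(z)=\Big\lfloor n\min_{u\in[0,1]^d}f_i\big((z+u-s)/n\big)\Big\rfloor .
$$
The expression inside the floor is $1$-Lipschitz in $z$. Distances in $G$ are integers, so taking floors preserves this property, and $h^f\in\mathcal H_{\rm Lip}$. Moreover,
$$
f_i(x)-2/n\le h^f_i(z(x))/n\le f_i(x).\tag{3}
$$
Condition on $s$ and apply Proposition 1 with $h=h^f$. The sum over $j$ is $O(1)$ for $d=1$, $O(M^{3/2})$ for $d=2$, and $O(N^{d/2-1})$ for $d\ge3$. The resulting bound is therefore $O(R_d(T))$, and so is the error $2T/n$ from (3). The Lipschitz property of $\ell_t$ accounts for playing $\hat y_t$ instead of $h_t(z_t)/n$. ∎

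**Proof of Theorem 2.** Since $nx+s\in z(x)+[0,1]^d$,
$$
\mathrm{dist}\big(nx+s,\ z'+[0,1]^d\big)\ge\|z(x)-z'\|-1.\tag{4}
$$
For $h\in\mathcal H_{\rm Lip}$, (1) and (4) give $|\mathrm{Env}(h)(x)-h(z(x))/n|\le1/n$. Lemma 9 then gives the regret bound.

To minimize $\sum_z\psi_z(h(z))$, build a directed graph with nodes $(z,y)\in G\times\{1,\dots,n\}$. Give $(z,y)$ the weight $\psi_z(y)-\psi_z(y-1)$. Add an arc $(z,y)\to(z',y-1)$ whenever $y\ge2$ and $\|z-z'\|\le1$.

The node sets closed under outgoing arcs are exactly the sets $\{(z,y):y\le h(z)\}$ with $h\in\mathcal H_{\rm Lip}$. The weight of such a set is the objective minus the constant $\sum_z\psi_z(0)$. A closed set of minimum weight is found by one minimum cut (Picard, 1976), and the graph has polynomial size. ∎

## Appendix C. Proof of Theorem 3

Put $\varepsilon_j=2^j/k$, so that $w_j-1\le\varepsilon_j$. We use four elementary facts.

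- **(a)** For every cell of positive height, $P(Q)\subseteq P^*(Q)$. This holds because $w_j$ divides both $w_{j+1}$ and $2^j$.
- **(b)** Every boundary point of a cell of height $j$ is within $\varepsilon_j$ of a portal of that cell. To find one, keep an extreme coordinate and round the others down to multiples of $w_j$.
- **(c)** Condition (2) implies $\|h(u)-h(v)\|\le\|u-v\|+2(w_j-1)$.
- **(d)** Every $1$-Lipschitz table satisfies (2), so $\mathcal H_{\rm Lip}\subseteq\mathcal H_k$.

We first bound the jumps of a table in $\mathcal H_k$.

**Lemma 10.** *Let $h\in\mathcal H_k$ and $z\ne z'$. If $j$ is the largest height at which $z$ and $z'$ lie in different cells, then*
$$\|h(z)-h(z')\|\le\|z-z'\|+14\varepsilon_j .$$

*Proof.* Join $z$ to $z'$ in $G$ by a path of $\|z-z'\|$ steps, each of sup norm one. For $i\le j$, let $z_i$ be the last point before the path first leaves the height-$i$ cell of $z$. This is a boundary point, so by (b) the cell has a portal $u_i$ within $\varepsilon_i$ of it. Note that $u_0=z_0=z$. Define $z_i'$ and $u_i'$ in the same way from the reversed path.

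For $i<j$, fact (a) shows that $u_i,u_{i+1}\in P^*(Q)$, where $Q$ is the height-$(i+1)$ cell of $z$. By (c),
$$
\|h(u_i)-h(u_{i+1})\|\le\|u_i-u_{i+1}\|+2\varepsilon_i\le\|z_i-z_{i+1}\|+5\varepsilon_i .
$$
The same holds for the primed points. The points $u_j,u_j'$ are portals of two children of one cell, so
$$\|h(u_j)-h(u'_j)\|\le\|z_j-z_j'\|+4\varepsilon_j.$$
The points $z_0,\dots,z_j,z_j',\dots,z_0'$ occur in this order along the path, so their successive distances sum to at most $\|z-z'\|$. The errors sum to $10\sum_{i<j}\varepsilon_i+4\varepsilon_j\le14\varepsilon_j$. ∎

Applying the lemma to $o_Q$ and $o_{Q^+}$, and using (d), shows that $\mathcal H_k$ is admissible.

Next we bound the cost of removing the jumps. The maximum below is inside the expectation because $h_t$ depends on $s$.

**Lemma 11.** *For every context $x$,*
$$
\mathbb E_s\max_{h\in\mathcal H_k}\big\|\mathrm{Env}(h)(x)-h(z(x))/n\big\|=O\big(1/n+\Psi(L,k)\big).
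$$

*Proof.* Write $\zeta=nx+s$, $z=z(x)$ and $D_j=\min_l\mathrm{dist}(\zeta_l,2^j\mathbb Z)$. If $z$ and $z'$ lie in different cells of height $j$, then $\mathrm{dist}(\zeta,z'+[0,1]^d)\ge D_j$. Splitting $L$ as $1+(L-1)$ in (1), and using (4) and Lemma 10, we get for every $h\in\mathcal H_k$ and every $i$
$$
0\le h_i(z)-n\,\mathrm{Env}(h)_i(x)\le1+X,\qquad X=\sum_{j<M}\big(14\varepsilon_j-(L-1)D_j\big)_+ .
$$
We always have $X\le14N/k$.

Now let $L>1$. For $j<M$, the number $2^j$ divides $n$, so $\zeta_l \bmod 2^j$ is uniform on $2^jN$ equally spaced points. Hence $\mathbb P(D_j\le r)\le d\,2^{-j}(2r+1/N)$, and
$$
\mathbb EX\le\sum_{j<M}\int_0^{14\varepsilon_j}\mathbb P\Big(D_j\le\frac v{L-1}\Big)\,dv
\le\sum_{j<M}\frac d{2^j}\Big(\frac{196\,\varepsilon_j^2}{L-1}+\frac{14\,\varepsilon_j}N\Big)\le\frac{196\,dN}{(L-1)k^2}+7d .
$$
Divide by $n$ and use $\min\{1/k,\ 1/((L-1)k^2)\}\le2\Psi(L,k)$. ∎

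Lemmas 9 and 11 give the regret bound.

**Running time.** Call a map $h:Q\to\{0,\dots,n\}^p$ *feasible* if it satisfies (2) for all cells contained in $Q$. If $Q$ has height $j$, the *signature* of $h$ is $(\lfloor h(u)/w_j\rfloor)_{u\in P(Q)}$. For every cell, and every signature of a feasible map on it, we store a feasible map with that signature that minimizes $\sum_{z\in Q}\psi_z(h(z))$.

At height zero this is immediate. At a higher cell, condition (2) depends only on the signatures of the $2^d$ children. These also determine the signature of the cell, by (a) and because $w_j$ divides $w_{j+1}$. So it suffices to enumerate the tuples of stored signatures of the children, discard those violating (2), and keep the cheapest tuple for each resulting signature. The cheapest entry at the root solves step 1.

It remains to count signatures. A cell has at most $2d(k+1)^{d-1}$ portals. For $d=1$ there are thus at most $(n+1)^{2p}$ signatures. For $d\ge2$ and height $j\ge1$, joining portals at distance at most $w_j$ gives a connected graph. By (a) and (c), the values of a feasible map at joined portals differ by at most $3w_j$. The corresponding signature entries therefore differ by at most $3$ in each coordinate. Following a spanning tree, we find at most
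$$(n+1)^p\,7^{2dp(k+1)^{d-1}}$$
signatures. The total time is $T^{O(1)}2^{O(k^{d-1})}$. ∎

## Appendix D. Proof of Corollary 4

Take $M=\lfloor\kappa\log_2T\rfloor$ and $\gamma=N^{-p-1}$. In each round, use fresh randomness to select at most one action of $\mathcal K$, each with probability $\gamma$. If an action is selected, which has probability at most $1/N$, play it regardless of the context. Otherwise follow PerturbedChain. The learner remains $L$-Lipschitz.

Feed PerturbedChain the losses
$$\tilde\ell_t(y)=\frac{\ell_t(y)}n\,\mathbb I\{y\text{ was selected in round }t\}.$$
They are computable from bandit feedback. They take values in $[0,1/n]$, so they are $1$-Lipschitz on $\mathcal K$. They do not depend on $\xi$. Conditionally on $s$ and on the selections, Proposition 1 thus bounds the regret of $(h_t)$ against $h^f$ on these losses by $O(\sqrt T\,N^{(d-1)/2})$.

The selection in round $t$ is independent of $(s,h_t)$, and $\mathbb E\tilde\ell_t=\gamma\ell_t/n$. On the true losses, the same expected regret is therefore
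$$O\big(\sqrt T\,N^{p+2+(d-1)/2}\big)=O(T/N),$$
because $N^{d+2p+5}\le T$. Exploration and (3) add $O(T/N)=O(T^{1-\kappa})$. The envelope error is bounded as before.

Finally, let $p=1$. Regularity of $\ell_t$ was used only to replace $h_t(z_t)/n$ by $\mathrm{Env}(h_t)(x_t)$, and $f(x_t)$ by $h^f(z_t)/n$. Both replacements move the action downward, so the semi-Lipschitz property suffices. ∎

## Appendix E. Proofs for Section 5

Constants in this appendix may depend on $\Delta$.

### E.1 Routing the graph

**Lemma 12.** *In polynomial time one can insert an even number of vertices into each edge of $\Gamma$, and place the vertices of the resulting graph $\Gamma'$ at distinct points of $\{0,\dots,K-1\}^{d-1}$, so that adjacent vertices differ in exactly one coordinate. Moreover, $\Gamma'$ has $O(m)$ vertices and $K=O(m^{1/(d-1)})$.*

*Proof.* Let $D=d-1$ and $q=\lceil m^{1/D}\rceil$. Place the vertices of $\Gamma$ at distinct points of $U=\{0,\dots,q-1\}^D$.

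Every permutation $\pi$ of $U$ is a composition of $2D-1$ permutations, each of which changes only one coordinate. We recall the classical argument (Beneš, 1965). The case $D=1$ is trivial. For $D>1$, join the last $D-1$ coordinates of each $u$ to those of $\pi(u)$. This gives a $q$-regular bipartite multigraph, which splits into $q$ perfect matchings. Change the first coordinate of each point to the index of its matching, route within each slice by induction, and then correct the first coordinate.

Split the edges of $\Gamma$ greedily into at most $2\Delta-1$ matchings. For each matching, decompose the permutation that swaps the ends of its edges. Following one end of each edge $uv$, and discarding stationary steps, gives a walk $u=u^0,u^1,\dots,u^l=v$ with $l\le2D-1$.

Each point of $U$ is an end of at most $\Delta'=2(2D-1)(2\Delta-1)$ steps, counted with multiplicity. Color the steps greedily with colors $1,\dots,2\Delta'-1$ so that steps sharing an end have different colors. If the walk of $uv$ has colors $\chi_1,\dots,\chi_l$, replace $uv$ by the path
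$$
(u,0),\ (u^0,\chi_1),(u^1,\chi_1),\ (u^1,\chi_2),(u^2,\chi_2),\ \dots,\ (u^l,\chi_l),\ (v,0).
$$
This path has $2l$ internal vertices, and by the coloring no internal vertex is used twice. Finally, place $(u,\chi)$ at $(2\Delta'u_1+\chi,\,u_2,\dots,u_D)$ and take $K=2\Delta'q$. ∎

Inserting two vertices into an edge increases the vertex cover number by exactly one (Poljak, 1974). Hence $\mathrm{vc}(\Gamma')=\mathrm{vc}(\Gamma)+r$, where $2r$ is the number of inserted vertices.

### E.2 Proof of Proposition 5

Put $B=(\Delta+3)K$ and $A=14dB$. Rescale a policy $f$ to $F(x)=A\,(f(x/A)-\tfrac12)$, coordinatewise. Then $f\in\mathcal F_L$ if and only if $F:[0,A]^d\to[-A/2,A/2]^p$ is $L$-Lipschitz. View the vertices of $\Gamma'$ as points of $\mathbb Z^d$ with last coordinate zero, and let $\mathbf 1=(1,\dots,1)$.

**Wires.** Each vertex and each edge of $\Gamma'$ receives a *wire*, which is a segment oriented by an increasing parameter $\rho$, together with an affine *baseline* $\phi$. Vertex wires will use the coordinate $F_1$, and edge wires the coordinate $F_2$.

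For a vertex $v$, the wire and baseline are
$$
\{2v+\rho\mathbf 1:\ 0\le\rho\le5dB\},\qquad\phi_v(x)=\mathbf 1\cdot x/d .
$$

An edge $e=uv$ has *type* $i\le d-1$ if its ends differ in coordinate $i$, and we name the ends so that $u_i<v_i$. Let $\bar u$ be $u$ with that coordinate set to zero. Give the edges sharing the same pair $(i,\bar u)$ distinct numbers $\nu_e\in\{1,\dots,\Delta K\}$. With $\theta_i=2\mathbf e_i-\mathbf 1$, the wire and baseline of $e$ are
$$
\{2\bar u+(5iB+\nu_e)\mathbf 1+\rho\,\theta_i:\ u_i\le\rho\le v_i\},\qquad\phi_e(x)=\theta_i\cdot(x-5iB\mathbf 1)/d .
$$
The endpoints of this wire are
$$x_e^-=2u+(5iB+\nu_e-u_i)\mathbf 1,\qquad x_e^+=2v+(5iB+\nu_e-v_i)\mathbf 1,$$
which lie on the wires of $u$ and $v$ respectively. Every wire of type $i$ lies within distance $B$ of $5iB\mathbf 1$, and all wires lie in $[0,6dB]^d$.

Distinct vertex wires lie on distinct lines, since the line of $v$ meets $\{x_d=0\}$ only at $2v$. The same holds for distinct edge wires of type $i$. Indeed, the line of $e$ meets $\{x_i=x_d\}$ only at $2\bar u+(5iB+\nu_e)\mathbf 1$, and this point determines $\nu_e$ and $\bar u$.

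**Losses.** On the respective wires, define
$$
g_v(x)=2d\big(F_1(x)-\phi_v(x)\big),\qquad g_e(x)=2d\big(F_2(x)-\phi_e(x)\big).
$$
Let
$$
S(g)=\min\{1,\max\{0,g\}\},\qquad W(g)=(1-|g|)_+=S(g+1)-S(g).
$$
For a vertex or edge $w$, call $S_w(x)=S(g_w(x))$ its *signal* at $x$.

Cut each wire into $J=1+\lceil2d(L-1)A\rceil$ equal pieces. Its *checkpoints* are the endpoints of these pieces. For every edge $e=uv$, we also make $x_e^-$ a checkpoint of $u$ and $x_e^+$ a checkpoint of $v$. Let $\mathcal E(F)$ be the sum of the following terms:

1. $W(g_w(x))$, for every wire $w$ and each of its checkpoints $x$;
2. $1-S_v(x)$, for every vertex $v$, where $x$ is the last point of its wire;
3. $\min\{S_u(x_e^-),\,S_e(x_e^-)\}$ and $\min\{S_v(x_e^+),\,1-S_e(x_e^+)\}$, for every edge $e=uv$.

Each term is a $[0,1]$-valued, $2d$-Lipschitz function of the value of $F$ at a single point $x$. After division by $\Lambda=2dA$, it becomes a $1$-Lipschitz loss of $f(x/A)$ with values in $[0,1/\Lambda]$. These losses, with their contexts $x/A$, are the required pairs.

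There are $Z=O(mJ)$ terms, so $\Lambda Z=O\big(m(K+(L-1)K^2)\big)$, as claimed. The statements about bit lengths and time follow from the explicit formulas. Since $\mathcal F_1\subseteq\mathcal F_L$, the next two claims finish the proof.

**Claim 1: every $L$-Lipschitz $F$ has $\mathcal E(F)\ge\mathrm{vc}(\Gamma')$.** Advancing the parameter of a wire by $\rho$ moves a distance $\rho$ and raises the baseline by $\rho$. It therefore raises $g_w$ by at most $2d(L-1)\rho$. Wires have length at most $A$, so consecutive checkpoints $x,x'$ satisfy $g_w(x')\le g_w(x)+1$. As $S$ is nondecreasing, $S_w(x')-S_w(x)\le W(g_w(x))$.

Let $\omega_w$ be the sum of the terms of the first kind on $w$. We obtain
$$
S_w(x')-S_w(x)\le\omega_w\qquad\text{whenever checkpoint }x\text{ precedes checkpoint }x'.\tag{5}
$$
Let $q_v$ be the minimum of $S_v$ over the checkpoints of $v$. By (5), $\omega_v$ and the term of the second kind for $v$ sum to at least $1-q_v$.

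For an edge $e=uv$, the sum of $\omega_e$ and its two terms of the third kind is at least $\min\{q_u,q_v\}$. This is clear if either minimum is attained by a vertex signal. Otherwise the sum equals $\omega_e+S_e(x_e^-)+1-S_e(x_e^+)$, which is at least $1$ by (5).

Writing $I_\tau=\{v:q_v>\tau\}$, we conclude that
$$
\mathcal E(F)\ge\sum_v(1-q_v)+\sum_{uv}\min\{q_u,q_v\}=\int_0^1\Big(\#\{v\notin I_\tau\}+\#\{\text{edges inside }I_\tau\}\Big)\,d\tau .
$$
The vertices outside $I_\tau$, together with one end of each edge inside it, form a vertex cover. So the integrand is at least $\mathrm{vc}(\Gamma')$.

**Claim 2: some $1$-Lipschitz $F$ has $\mathcal E(F)=\mathrm{vc}(\Gamma')$.** Let $I$ be the complement of a smallest vertex cover. Set $g_v\equiv1$ for $v\in I$, and $g_v\equiv-1$ otherwise. For $e=uv$, set $g_e\equiv-1$ if $u\in I$, and $g_e\equiv1$ otherwise.

The terms of the first kind vanish because $W(\pm1)=0$. Those of the third kind vanish because $I$ is independent. Those of the second kind count the vertices outside $I$.

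These choices prescribe $F_1=\phi_v\pm\frac1{2d}$ on vertex wires and $F_2=\phi_e\pm\frac1{2d}$ on edge wires. We check that each prescription is $1$-Lipschitz. This is clear along a single wire, and two cases remain.

*Distinct parallel wires.* Let $\theta\in\{-1,1\}^d$ be their direction and $\phi$ their common baseline. Take $x$ on one wire and $x'$ on the other, and let $y$ be the coordinatewise product of $\theta$ and $x-x'$. The spread $\max_ly_l-\min_ly_l$ does not change when $x$ or $x'$ moves along its line. The lines are distinct and contain integer points, so the spread is a positive integer. Hence
$$
|\phi(x)-\phi(x')|=\Big|\frac1d\sum_ly_l\Big|\le\|y\|-\frac1d=\|x-x'\|-\frac1d .
$$
The slack $1/d$ absorbs the two offsets $\pm\frac1{2d}$.

*Edge wires of different types.* Their distance is at least $3B$, and the prescribed values differ by at most $2B+1\le3B$.

All prescribed values lie in $[-A/2,A/2]$. A real $1$-Lipschitz function on a subset of a metric space extends to a $1$-Lipschitz function on the whole space (McShane, 1934). Extend $F_1$ and $F_2$ in this way, clip them to $[-A/2,A/2]$, and set the other coordinates to zero. The resulting $F$ is $1$-Lipschitz for the sup norm. ∎

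### E.3 Proofs of Theorem 6 and Corollary 7

Consider an $L$-Lipschitz learner whose worst-case regret at horizon $T$ is $\mathcal R$. Build the pairs of Proposition 5. By adding zero losses and doubling $C$, we may assume that $Z$ is a power of two. Run the learner on $T$ independent, uniformly chosen pairs, and let
$$
Y=\frac{\Lambda Z}T\sum_{t=1}^T\ell_t(\hat y_t)\in[0,Z].
$$
Given the past and the learner's random bits, its action is an $L$-Lipschitz function of the context, and the current pair is still uniform. By Proposition 5, $\mathbb EY\ge\mathrm{vc}(\Gamma)+r$. The regret guarantee against the optimal $f\in\mathcal F_1$ of that proposition gives an upper bound. Together,
$$
0\le\mathbb EY-r-\mathrm{vc}(\Gamma)\le\frac{\Lambda Z\,\mathcal R}T\le\frac{Cm\,\mathcal R}{T\,\Psi(L,m^{1/(d-1)})}.\tag{6}
$$
Let $\bar Y$ be the average of $16Z^2$ independent runs. Its variance is at most $1/64$, so $|\bar Y-\mathbb EY|\le1/4$ with probability at least $3/4$.

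**Proof of Theorem 6.** Suppose that $\mathcal R\le cT\,\Psi(L,b^{1/(d-1)})$ for all $T\ge T_0$, where $T_0$ is large enough for the conditions on $b$ to hold. We contradict (VC). Let $\beta\in(0,1)$ be a rational constant, to be chosen below.

Given a graph with $m$ vertices, $m$ large, find the first $T\ge T_0$ with $b(T+1)>\beta m$. Then
$$\beta m/2<b(T)\le\beta m,\qquad \beta m/2<T\le2^{\beta m}.$$
Output $\bar Y-r$ for this horizon and $L=L(T)$. The contexts have $O(\log T)$ bits, and $Z=O(m^2T)$. The search and the simulations thus take time
$$(mT2^{b(T)})^{O(1)}=m^{O(1)}2^{O(\beta m)},$$
where the exponents do not depend on the learner, on $L$ or on $b$. Fix $\beta$ small enough that this is $O(2^{\delta_0m})$.

Since $m<2b(T)/\beta$, we have $\Psi(L,b^{1/(d-1)})\le(2/\beta)^2\,\Psi(L,m^{1/(d-1)})$. The right-hand side of (6) is then at most $4cCm/\beta^2$. For $c=\epsilon_0\beta^2/(8C)$, the output is within $\epsilon_0m/2+1/4\le\epsilon_0m$ of $\mathrm{vc}(\Gamma)$ with probability at least $3/4$. This contradicts (VC). ∎

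**Proof of Corollary 7.** Suppose that $\mathcal R=O(T^{1-\eta}/L)$, and take $T=m^{\lceil4/\eta\rceil}$. Since $1/\Psi(L,m^{1/(d-1)})\le Lm^2$, the right-hand side of (6) is $O(m^3T^{-\eta})=O(1/m)$. For large $m$, rounding $\bar Y-r$ to the nearest integer therefore computes $\mathrm{vc}(\Gamma)$ in polynomial time with probability at least $3/4$. This problem is NP-hard already for $\Delta=3$ (Garey et al., 1976). ∎
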